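\documentclass{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Matrix polynomials whose numerical range is the whole complex plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

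\begin{document}

\begin{abstract}
Koval and Pagacz proved that the numerical range of a linear pencil is $\CC$ exactly when $0$ lies in the convex hull of the joint numerical range of its coefficients. We extend their theorem to every degree $d$. The numerical range of a matrix polynomial $P$ is $\CC$ if and only if the distance from the $k$-th matricial range of $P$ to the singular $k\times k$ polynomials tends to zero. This distance is then at most $C_d\|P\|k^{-2}$, where $C_d$ depends only on $d$. For pencils the distance does not depend on $k$, which gives their theorem. For each $d\geq2$, no better order holds uniformly in the size of the coefficients.

If the numerical range remains equal to $\CC$ under all small perturbations, then some matricial range contains a singular polynomial. Without this assumption that conclusion can fail.
\end{abstract}

\maketitle

\section{Introduction}

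Fix $d\geq1$. All \emph{matrix polynomials} in this paper are square and have degree at most $d$, i.e.
$$P(\lambda)=A_d\lambda^d+\dots+A_1\lambda+A_0,\qquad A_0,\dots,A_d\in\CC^{N\times N}.$$
When $d=1$ we speak of \emph{a linear pencil}. We call $P$ \emph{singular} if $\det P(\lambda)\equiv0$. \emph{The numerical range} of $P$ and \emph{the joint numerical range} of its coefficients are
\begin{align*}
W(P(\lambda))&=\{\lambda\in\CC: x^*P(\lambda)x=0\text{ for some }x\neq0\},\\
W(A_0,\dots,A_d)&=\{(x^*A_0x,\dots,x^*A_dx):x^*x=1\}.
\end{align*}
A nonzero $x$ with $x^*A_jx=0$ for all $j$ is \emph{a common isotropic vector}. We also need \emph{the $k$-th matricial range}, a notion going back to Arveson \cite{Arv}:
$$W^k(P)=\Big\{\sum_{i=1}^rV_i^*P(\lambda)V_i:\ r\geq1,\ V_i\in\CC^{N\times k},\ \sum_{i=1}^rV_i^*V_i=I_k\Big\}.$$
It consists of the $k\times k$ compressions of the polynomials $P\oplus\dots\oplus P$. If a scalar polynomial is identified with the tuple of its coefficients, then $W^1(P)=\conv W(A_0,\dots,A_d)$.

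The set $W(P(\lambda))$ contains the eigenvalues of $P$, so it is used to locate them and to prove stability (see e.g. \cite{LR,MMW}). It gives no information when it equals $\CC$, and one would like to know why this happens. Hermitian pencils were considered in \cite{LR}, pencils with one Hermitian coefficient in \cite{Psa}, and pencils with positive semidefinite Hermitian parts in \cite{MMW}. Koval and Pagacz settled the question for all pencils. By Theorem 2.1 of \cite{KP},
\begin{equation}\label{eq:KP}
W(A\lambda+B)=\CC\iff 0\in\conv W(A,B).
\end{equation}
Their Example 4.1 shows that the same statement is false for $d=2$. We know of no earlier counterpart of \eqref{eq:KP} for general polynomials of higher degree.

Our aim is to give one. The right-hand side of \eqref{eq:KP} says that $W^1(P)$ contains a singular polynomial. We show that singularity is the reason for $W(P(\lambda))=\CC$ in every degree, provided that one looks at all the ranges $W^k(P)$ and passes to the limit.

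Section \ref{main} contains the main result, Theorem \ref{thm:main}. It determines the distance from $W^k(P)$ to the singular polynomials up to an error $C_d\|P\|k^{-2}$, independently of $N$. The equivalence \eqref{eq:KP} follows from its case $d=1$. In Section \ref{forms} we prove the statement on scalar polynomials on which the theorem rests. In Section \ref{diagonal} we show, for every $d\geq2$, that the order $k^{-2}$ is optimal among bounds independent of $N$, and that the limit cannot be omitted. We do not try to optimize $C_d$.

The result of Section \ref{forms} is a weighted sum of squares identity. Its closest relatives are the theorem of Quillen \cite{Qui} and Catlin--D'Angelo \cite{CD} on positive bihomogeneous polynomials, and the certificate of Klep and Schweighofer \cite{KS} for nowhere negative semidefinite matrix polynomials. A quadratic rate for real sums of squares on spheres was obtained in \cite{FF}. Our proof uses none of these results. It begins with a separation argument, as in \cite{KP}. It then uses a Whitney decomposition adapted to the data, an idea familiar from \cite{FP}.

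\section{Matrix polynomials with $W(P(\lambda))=\CC$}\label{main}

Let us first look at the quadratic counterexample from \cite{KP}.

\begin{example}
Let $P=\diag(p_1,p_2,p_3)$, where
$$p_1=\lambda^2+4\lambda-1,\qquad p_2=-\lambda^2-3\lambda+2,\qquad p_3=-4\lambda-9.$$
Then $0\notin W^1(P)$, but $W^2(P)$ contains a singular polynomial.
\end{example}

\begin{proof}
The first claim holds because $p_1,p_2,p_3$ are linearly independent. Next,
$$p_1\begin{bmatrix}35&-9\\-9&4\end{bmatrix}+p_2\begin{bmatrix}40&-9\\-9&4\end{bmatrix}+p_3\begin{bmatrix}5&-1\\-1&1\end{bmatrix}=-5\begin{bmatrix}\lambda^2&\lambda\\ \lambda&1\end{bmatrix}.$$
The three constant matrices are positive definite. If $G$ is their sum, then multiplication by $G^{-1/2}$ on both sides gives a singular element of $W^2(P)$.
\end{proof}

Let $\Sph$ be the unit sphere of $\CC^2$. For $z=(z_0,z_1)$ put $\hat P(z)=\sum_jA_jz_0^{d-j}z_1^j$. Using the operator norm of matrices, define
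$$\|P\|=\max_{z\in\Sph}\|\hat P(z)\|,\qquad \kappa(P)=\min_{z\in\Sph}\ \max_{x^*x=1}\ \re x^*\hat P(z)x.$$
The numerical range of the matrix $\hat P(z)$ is compact and convex, and $\hat P(e^{i\theta}z)=e^{id\theta}\hat P(z)$. Hence $\kappa(P)\geq0$ means that $0\in W(\hat P(z))$ for all $z\in\Sph$. The points with $z_0\neq0$ are dense in $\Sph$, so
\begin{equation}\label{eq:kappa}
W(P(\lambda))=\CC\iff\kappa(P)\geq0.
\end{equation}
The function $\kappa$ is $1$-Lipschitz. If the minimum is attained at $w$, then subtracting $\eta\langle z,w\rangle^dI$ from $\hat P(z)$ lowers $\kappa$ by $\eta>0$. Thus $\kappa(P)>0$ exactly when the equality $W(P(\lambda))=\CC$ survives all small perturbations, and the closed set $\{\kappa=0\}$ is nowhere dense.

Finally, let
$$\delta_k(P)=\inf\{\|Q-S\|:\ Q\in W^k(P),\ S\text{ is a singular }k\times k\text{ matrix polynomial}\}.$$
The union of the sets $W^k(P)$ is closed under direct sums and compressions. In particular, $\delta_k(P)$ is nonincreasing in $k$. Note that $\delta_1(P)$ is the distance from $0$ to $\conv W(A_0,\dots,A_d)$.

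\begin{theorem}\label{thm:main}
There is a constant $C_d$, depending only on $d$, such that for all $N,k\geq1$ and every $N\times N$ matrix polynomial $P$ of degree at most $d$,
\begin{equation}\label{eq:main}
\max\{0,-\kappa(P)\}\leq\delta_k(P)\leq\max\Big\{0,\,-\kappa(P)+\frac{C_d\|P\|}{k^2}\Big\}.
\end{equation}
If $\kappa(P)\geq C_d\|P\|k^{-2}$, then $W^k(P)$ contains a singular polynomial. For every $P$ the following conditions are equivalent:
\begin{enumerate}[label=\alph*)]
\item $W(P(\lambda))=\CC$;
\item $\delta_k(P)\to0$ as $k\to\infty$;
\item $\delta_k(P)\leq C_d\|P\|k^{-2}$ for all $k\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalences follow from \eqref{eq:kappa} and \eqref{eq:main}. The case $P=0$ is trivial, so let $\|P\|=1$.

\textbf{Step 1: the lower bound.} Let $Q\in W^k(P)$, let $S$ be singular and let $z\in\Sph$. Take a unit vector $y\in\ker\hat S(z)$. The number $y^*\hat Q(z)y$ belongs to $W(\hat P(z))$ and has modulus at most $\|Q-S\|$. Hence $\kappa(P)\geq-\|Q-S\|$.

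\textbf{Step 2: singular compressions.} Let $C$ be the constant of Proposition \ref{prop} below, and put $C_0=C^2$. We claim that $W^k(R)$ contains a singular polynomial whenever $R\neq0$ and $\kappa(R)\geq C_0\|R\|k^{-2}$.

We may assume that $\|R\|=1$. Apply Proposition \ref{prop} to $K=\{\hat p:p\in W^1(R)\}$ and $\varepsilon=\kappa(R)$. It gives $p_1,\dots,p_r\in W^1(R)$ and nonzero homogeneous polynomials $x_1,\dots,x_r$ of a common degree $m\leq k-1$ such that $\sum_i\hat p_i(z)|x_i(z)|^2\equiv0$. A polynomial in $(z,\bar u)$ which vanishes for $u=z$ is zero, so
\begin{equation}\label{eq:polar}
\sum_i\overline{x_i(u)}\,\hat p_i(z)\,x_i(z)=0,\qquad z,u\in\CC^2.
\end{equation}
Let $X\subset\CC^r$ be the span of all the vectors $x(u)=(x_1(u),\dots,x_r(u))^T$. Then $1\leq\dim X\leq m+1\leq k$. By \eqref{eq:polar}, the compression of $\diag(\hat p_1(z),\dots,\hat p_r(z))$ to $X$ annihilates $x(z)$. Thus $W^{\dim X}(R)$ contains a singular polynomial. Adding a direct summand if necessary, we obtain the claim.

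\textbf{Step 3: the upper bound.} Put $C_d=3C_0$ and $\eta=-\kappa(P)+C_dk^{-2}$. If $\eta\leq0$, then Step 2 applies to $P$ itself. If $\eta\geq1$, then $\delta_k(P)\leq\eta$, as we may take $S=0$.

Let $0<\eta<1$. Let $\hat E(z)$ be the diagonal matrix with entries $\langle z,w\rangle^d$, where $w$ runs over a finite net in $\Sph$. Then $\|E\|=1$, and $\kappa(E)\geq1-C_0k^{-2}$ if the net is fine enough. The polynomial $R=P\otimes I+\eta I\otimes E$ satisfies
$$\|R\|\leq2,\qquad\kappa(R)\geq\kappa(P)+\eta\kappa(E)\geq2C_0k^{-2}.$$
By Step 2, some $S=\sum_iV_i^*RV_i\in W^k(R)$ is singular. The polynomial $Q=\sum_iV_i^*(P\otimes I)V_i$ belongs to $W^k(P)$, and $\|Q-S\|\leq\eta$.
\end{proof}

For pencils the first matricial range already suffices, and we recover the theorem of Koval and Pagacz.

\begin{corollary}
If $d=1$, then $\delta_k(P)=\delta_1(P)=\max\{0,-\kappa(P)\}$ for all $k$. In particular, \eqref{eq:KP} holds.
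\end{corollary}

\begin{proof}
We recall why a singular pencil $S=A\lambda+B$ has a common isotropic vector, which is a known fact. It has a polynomial null vector $\sum_{i=0}^mx_i\lambda^i$ with $x_0\neq0$. Thus $Bx_0=0$, $Ax_m=0$, and $Ax_i=-Bx_{i+1}$ for $i<m$. If $X$ is the span of the $x_i$, then $AX+BX=BX$ has smaller dimension than $X$. Hence some unit vector $y\in X$ is orthogonal to $AX+BX$, and $y^*Sy=0$.

For $Q\in W^k(P)$ we get $y^*Qy\in W^1(P)$ and $\|y^*Qy\|\leq\|Q-S\|$. So $\delta_1(P)\leq\delta_k(P)$, and it remains to let $k\to\infty$ in \eqref{eq:main}.
\end{proof}

In any degree, no approximation is needed outside the nowhere dense set $\{\kappa=0\}$. There the criterion can also be written with an ordinary joint numerical range. For $0\leq i\leq m$ and $0\leq j\leq m+d$, let $T^m_{ij}$ be the $(m+1)\times(m+1)$ block matrix whose block row number $i$ is $(A_j,A_{j-1},\dots,A_{j-m})$ and whose other block rows vanish. Here $A_l=0$ for $l\notin\{0,\dots,d\}$. Denote the tuple of these matrices by $T^m$, so that $T^0=(A_0,\dots,A_d)$.

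\begin{corollary}
If $\kappa(P)\neq0$, then the following conditions are equivalent:
\begin{enumerate}[label=\alph*)]
\item $W(P(\lambda))=\CC$;
\item $W^k(P)$ contains a singular polynomial for some $k$;
\item $0\in\conv W(T^m)$ for some $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Conditions a) and b) are equivalent by Theorem \ref{thm:main}. If $v(\lambda)=\sum_{l=0}^mv_l\lambda^l$, then the quadratic form of $T^m_{ij}$ at $(v_0,\dots,v_m)$ is the coefficient of $\bar\lambda^i\lambda^j$ in $v(\lambda)^*P(\lambda)v(\lambda)$. So c) says that a nonempty finite sum of such expressions, with nonzero $v$, vanishes identically. This gives $0\in W(\hat P(z))$ for a dense set of $z$, and hence a).

Conversely, a) gives $\kappa(P)>0$, so we have the identity $\sum_i\hat p_i|x_i|^2\equiv0$ from Step 2 above. Writing each $p_i$ as a convex combination of polynomials $y^*Py$, we obtain c).
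\end{proof}

\begin{remark}
The inequalities \eqref{eq:main} also hold when the $A_j$ are bounded operators on a Hilbert space, with a supremum over $x$ in the definition of $\kappa$. Step 1 is unchanged. For the upper bound, apply the theorem to finite-dimensional compressions of $P$, whose values of $\kappa$ approach $\kappa(P)$ by compactness of $\Sph$. Condition a) must then be read as $0\in\overline{W(\hat P(z))}$ for all $z\in\Sph$.
\end{remark}

\section{Convex sets of scalar polynomials}\label{forms}

Let $\F_n$ be the space of homogeneous polynomials of degree $n$ on $\CC^2$. Except in Lemma \ref{lem:plane}, all constants in this section depend only on $d$. The value of $C$ may change from line to line.

\begin{proposition}\label{prop}
There is a constant $C$ with the following property. Let $\varepsilon>0$ and let $K\subset\F_d$ be a nonempty compact convex set such that
\begin{equation}\label{eq:hyp}
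\max_{p\in K}|p(z)|\leq1\quad\text{and}\quad\max_{p\in K}\re p(z)\geq\varepsilon\qquad\text{for all }z\in\Sph.
\end{equation}
Then for some $m\geq0$ with $m+1\leq C\varepsilon^{-1/2}$ and some $r\geq1$ there are $p_1,\dots,p_r\in K$ and nonzero $x_1,\dots,x_r\in\F_m$ such that
\begin{equation}\label{eq:cert}
\sum_{i=1}^rp_i(z)|x_i(z)|^2\equiv0.
\end{equation}
\end{proposition}

We will attach to each point of the Riemann sphere a scale $h$ at which $K$ provides polynomials with any prescribed argument and bounded relative oscillation. The degree $m$ will be bounded in terms of $\int h^{-2}$. Two lemmas show that $h$ is never much smaller than $\sqrt\varepsilon$, and that it is small only near an essentially one-dimensional set.

The first lemma belongs to plane geometry. Let $e\in\CC$, $|e|=1$. An arc is \emph{$\alpha$-directed along $e$} if each of its chords $\xi$ (a later point minus an earlier one) satisfies $|\im(\xi/e)|\leq\alpha\re(\xi/e)$. Condition \eqref{eq:john} below is the one used to define John domains (see \cite{MS}).

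\begin{lemma}\label{lem:plane}
Let $c\in(0,1)$, $\alpha=c/8$, $J\geq1$, and let $\mathcal E$ be a finite set of unimodular numbers. Let $F$ be a subset of the unit disc whose points are at mutual distances at least $t>0$. Suppose that each $w\in F$ is the initial point of an unbounded path $\gamma_w:[0,\infty)\to\CC$ which consists of $J$ consecutive arcs, each $\alpha$-directed along an element of $\mathcal E$, and which satisfies
\begin{equation}\label{eq:john}
\dist(\gamma_w(\tau),F)\geq c\rho_w(\tau)\quad\text{for all }\tau,\qquad\text{where }\rho_w(\tau)=\max_{\tau'\leq\tau}|\gamma_w(\tau')-w|.
\end{equation}
Then $\#F\leq C(1+1/t)$, where $C$ depends only on $c$, $J$ and $\#\mathcal E$.
\end{lemma}

\begin{proof}
Let $\ell_j(w)$ be $t$ plus the supremum of $|y-w|$ over the points $y$ of the first $j$ arcs of $\gamma_w$. Thus $\ell_0=t$ and $\ell_J=\infty$. We prove by induction on $j$ that every disc $D$, of any radius $s$, satisfies
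\begin{equation}\label{eq:ind}
\#\{w\in F\cap D:\ell_j(w)\geq s\}\leq M_j(1+s/t),
\end{equation}
with $M_j$ depending only on $j$, $c$ and $\#\mathcal E$. The lemma is the case $j=J$, $s=1$. For $j=0$ the set is empty unless $s\leq t$, and then its size is bounded because the points are separated.

Let $j\geq1$. The points with $\ell_{j-1}(w)\geq s/8$ are counted by the inductive hypothesis, after covering $D$ by boundedly many discs of radius $s/8$. Split the remaining points into boundedly many groups, each of diameter at most $s/8$ and with a common direction $e$ of the $j$-th arc. Let $F'$ be a nonempty group. After a rotation, $e=i$.

For $w\in F'$ let $y_w$ be the initial point of the $j$-th arc. We have $t+|y_w-w|<s/8$ and $\ell_j(w)\geq s$. So this arc has a chord from $y_w$ longer than $3s/4$, and it rises more than $s/2$ above $y_w$. In particular, it rises above every point of $F'$.

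Consider the graph
$$\Gamma(\xi)=\xi+i\max_{u\in F'}\big(\im u-|\xi-\re u|/\alpha\big),\qquad\xi\in\RR.$$
Each $w\in F'$ lies on or below it. We claim that $y_w$ lies on or above it. Otherwise some $u\in F'$ satisfies $\eta:=\im(u-y_w)>|\re(u-y_w)|/\alpha$. Let $\gamma_w(\tau)$ be the point of the $j$-th arc at the height of $u$. Then $|\gamma_w(\tau)-u|\leq2\alpha\eta$ and $0<\eta\leq2\rho_w(\tau)$. Since $4\alpha<c$, this contradicts \eqref{eq:john}.

Therefore the part of $\gamma_w$ from $w$ to $y_w$ contains a point $\Gamma(\xi_w)$. Put $\sigma(\xi)=t+\dist(\Gamma(\xi),F)$. Both $\Gamma$ and $\sigma$ are $(2/\alpha)$-Lipschitz, and by \eqref{eq:john}
\begin{equation}\label{eq:sigma}
c|\Gamma(\xi_w)-w|\leq\sigma(\xi_w)\leq t+|\Gamma(\xi_w)-w|\leq\ell_{j-1}(w)<s/8.
\end{equation}
Let $I_w=\{\xi:|\xi-\xi_w|\leq\alpha\sigma(\xi_w)/4\}$. All these intervals lie in one interval of length $s$. On $I_w$ we have $\frac12\sigma(\xi_w)\leq\sigma\leq\frac32\sigma(\xi_w)$, so $\int_{I_w}d\xi/\sigma(\xi)\geq\alpha/3$.

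If $\xi\in I_w$, then \eqref{eq:sigma} gives $\ell_{j-1}(w)\geq\frac23\sigma(\xi)$ and $|w-\Gamma(\xi)|\leq(1+2/c)\sigma(\xi)$. Apply the inductive hypothesis to boundedly many discs of radius $\frac23\sigma(\xi)$. As $\sigma\geq t$, we find that $\xi$ belongs to $I_w$ for at most $C\sigma(\xi)/t$ points $w$. Hence
$$\frac\alpha3\,\#F'\leq\sum_{w\in F'}\int_{I_w}\frac{d\xi}{\sigma(\xi)}\leq\frac{Cs}t,$$
which proves \eqref{eq:ind}.
\end{proof}

Let $\PP$ be the Riemann sphere, viewed as $\Sph$ modulo unimodular factors. We equip it with the metric $|d\lambda|/(1+|\lambda|^2)$, where $\lambda=z_1/z_0$. Its area is $\pi$, and $\dist(u,w)=\arccos|\langle u,w\rangle|$. We use the same letter for a point of $\Sph$ and for its class. For $t>0$ put
$$\osc_{w,t}(p)=\max_{z\in\CC^2,\ |z-w|\leq t}|p(z)-p(w)|,$$
$$Z_t=\{w\in\Sph:\re p(w)\leq\osc_{w,t}(p)\text{ for all }p\in K\},$$
and let $B_t$ be the image of $Z_t$ in $\PP$. These sets increase with $t$.

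\begin{lemma}\label{lem:bad}
Let $K$ be as in Proposition \ref{prop}, and let $0\notin K$. There are constants $c_0,C>0$ such that
\begin{enumerate}[label=\alph*)]
\item $B_t=\emptyset$ for $t<c_0\sqrt\varepsilon$;
\item for every $t>0$, the $t$-neighbourhood of $B_t$ has area at most $Ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Note that $\varepsilon\leq1$. Let $t\leq1/2$ and $w\in Z_t$. For $p\in K$ and $|v|\leq t$, Taylor's formula gives $|p(w+v)-p(w)-Dp(w)v|\leq Ct^2$. Since $Dp(w)$ is complex linear, it follows that
$$\max_{p\in K}\ \min_{|v|\leq t}\ \re\big(p(w)+Dp(w)v\big)\leq Ct^2.$$
The expression is affine in $p$ and in $v$, and both run over compact convex sets. By the minimax theorem one $v$ serves all $p\in K$. Thus
$$2^{-d}\varepsilon\leq|w+v|^d\varepsilon\leq\max_{p\in K}\re p(w+v)\leq2Ct^2.$$

b) We may assume that $t$ is smaller than a given constant. Finitely many unitary images of the set
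$$U=\{z_0(1,\lambda)\in\Sph:\ |\lambda|<1,\ |\arg z_0|<\pi/(12d)\}$$
cover $\Sph$, and the assumptions are unitarily invariant. So it is enough to treat $Z_t\cap U$. Among the coordinates $\lambda$ of its points choose a maximal set $F$ with mutual distances at least $8t/c$, where the constant $c\in(0,1/4)$ is fixed below. It suffices to show that $\#F\leq C/t$, since then the neighbourhood in question is covered by $C/t$ discs of radius $Ct$. We check the assumptions of Lemma \ref{lem:plane}.

Let $w\in F$. By \eqref{eq:hyp} and homogeneity, the compact convex set $\{p(1,w):p\in K\}$ cannot be separated from $0$. So $p(1,w)=0$ for some $p\in K$, and $p\neq0$. Choose $|\phi|<\pi/12$ so that the nonconstant polynomial $f(\mu)=e^{i\phi}p(1,\mu)$ has no positive critical value. Lifting the half-line $[0,\infty)$, we get an unbounded path $\gamma=\gamma_w$, real analytic for $\tau>0$, with
$$\gamma(0)=w,\qquad f(\gamma(\tau))=\tau.$$

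Fix $\tau>0$ and write $\rho=\rho_w(\tau)$. Let $\zeta_i$ be the roots of $f$. Some number in $[0,\rho]$ differs from every $|\zeta_i-w|$ by at least $\rho/(2d)$. Hence some $y\in\gamma([0,\tau])$ satisfies $|y-\zeta_i|\geq\rho/(2d)$ for all $i$. For $|\mu-w|\leq2\rho$ we get $|\mu-\zeta_i|\leq(1+6d)|y-\zeta_i|$, and so $|f(\mu)|\leq(1+6d)^d\tau$. By Cauchy's estimates we can fix $c$, depending only on $d$, such that
\begin{equation}\label{eq:flat}
|f(\mu)-\tau|\leq\tau/20\qquad\text{whenever }|\mu-\gamma(\tau)|\leq2c\rho.
\end{equation}

Suppose that $|u-\gamma(\tau)|<c\rho$ for some $u\in F$. By \eqref{eq:flat} we have $u\neq w$. Thus $8t/c\leq|u-w|\leq2\rho$, i.e. $4t\leq c\rho$. Let $v=v_0(1,u)\in Z_t\cap U$. Since $t$ is small and $|v_0|\geq1/\sqrt2$, each $z$ with $|z-v|\leq t$ has the form $z_0(1,\mu)$, where $|\mu-u|\leq4t$ and $|(z_0/v_0)^d-1|\leq1/20$. By \eqref{eq:flat}, all such $z$ satisfy
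$$|p(z)-\beta|\leq|\beta|/8,\qquad\text{where }\beta=e^{-i\phi}v_0^d\tau.$$
As $|\arg\beta|<\pi/6$, we obtain $\re p(v)>|\beta|/2>\osc_{v,t}(p)$, contrary to $v\in Z_t$. This proves \eqref{eq:john}.

It remains to cut $\gamma$ into directed arcs. Fix an integer $M\geq3$ with $\tan(\pi/M)\leq c/8$, and let $\mathcal E$ be the set of $2M$-th roots of unity. Since $\gamma'=1/f'(\gamma)$, the direction of $\gamma'(\tau)$ lies in $\mathcal E$ exactly at the zeros of the real analytic function $\im\big(f'(\gamma(\tau))^M\big)$, $\tau>0$. If this function vanishes identically, then $\gamma$ is a half-line with direction in $\mathcal E$. Otherwise its zeros are isolated. Since $f$ is locally invertible at $\gamma(\tau)$, they give distinct isolated points of the real algebraic set $\{\im f=\im((f')^M)=0\}$. A subset of $\RR^2$ defined by equations of degree at most $n$ has at most $n(2n-1)$ components \cite{Mil}. So the number of zeros is bounded in terms of $d$. They cut $\gamma$ into arcs, each $(c/8)$-directed along an element of $\mathcal E$. Lemma \ref{lem:plane} now gives $\#F\leq C/t$.
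\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
If $0\in K$, we take $m=0$. So let $0\notin K$, and suppose that no identity \eqref{eq:cert} exists for a certain $m\geq d$. Since $\varepsilon\leq1$, it is enough to prove that $n:=m-d+1\leq C\varepsilon^{-1/2}$.

The functions $p|x|^2$, with $p\in K$ and $x$ in a unit sphere of $\F_m$, form a compact set whose convex hull misses $0$. Hence there is a real linear functional $L$, on the polynomials of bidegree $(m+d,m)$ in $(z,\bar z)$, such that
$$L(p|x|^2)>0,\qquad p\in K,\quad0\neq x\in\F_m.$$
Let $\mathcal C=\{sp:s\geq0,\ p\in K\}$. This is a convex cone, and for $p\in\mathcal C$ the function $x\mapsto L(p|x|^2)^{1/2}$ is a seminorm on $\F_m$.

\textbf{Step 1: the scale.} For $w\in\PP$ put
$$h(w)=\min\Big\{1,\ \tfrac12\inf\{t+\dist(w,u):t>0,\ u\in B_t\}\Big\}.$$
This function is $1$-Lipschitz, and $h\geq c_0\sqrt\varepsilon/2$ by Lemma \ref{lem:bad}a), where we may take $c_0\leq1$. Moreover, $w\notin B_{h(w)}$, as otherwise $h(w)\leq h(w)/2$. For $s\leq1$ the set $\{h<s\}$ lies in the $2s$-neighbourhood of $B_{2s}$, so its area is at most $Cs$. Summing over dyadic values of $s$, we get
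\begin{equation}\label{eq:int}
\int_\PP h^{-2}\leq C\varepsilon^{-1/2}.
\end{equation}

\textbf{Step 2: local norms.} For a homogeneous polynomial $f$ of degree at most $d$, let $\|f\|_w$ be the maximum of $|f|$ on the ball $\{z\in\CC^2:|z-w|\leq h(w)\}$. It depends only on the class of $w$. Define a norm $\nu_w$ on $\F_n$ by
$$\nu_w(x)^2=\sup\big\{L(p|gx|^2):\ p\in\mathcal C,\ g\in\F_{d-1},\ \|p\|_w\leq1,\ \|g\|_w\leq1\big\}.$$
Let $\dist(u,w)\leq h(w)/2$. For suitable representatives of $u$ and $w$, each of the two balls lies in the triple of the other. On polynomials of degree at most $d$, the maxima over a ball and over its triple are comparable. Therefore
\begin{equation}\label{eq:slow}
C^{-1}\nu_w\leq\nu_u\leq C\nu_w\qquad\text{if }\dist(u,w)\leq h(w)/2.
\end{equation}

\textbf{Step 3: a division inequality.} Fix $w\in\Sph$ and a unit vector $w'\perp w$. Put $a(z)=\langle z,w'\rangle/h(w)$ and $b(z)=\langle z,w\rangle$. We claim that, for a constant $C_1\geq1$,
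\begin{equation}\label{eq:div}
\nu_w(by)\leq C_1\nu_w(ay),\qquad y\in\F_{n-1}.
\end{equation}
We have $\|a\|_w=1$ and $\|b\|_w\leq2$. Cauchy's estimates on the disc $\{w+\xi h(w)w':|\xi|\leq1\}$ show that the coefficients of $f$, as a polynomial in $a$ and $b$, are bounded by $\|f\|_w$. Put $e_l=a^lb^{d-l}$. If $g\in\F_{d-1}$ and $\|g\|_w\leq1$, then $gb$ is a combination of $e_0,\dots,e_{d-1}$ with coefficients bounded by $1$. By the triangle inequality, \eqref{eq:div} will follow from
\begin{equation}\label{eq:el}
L(p|e_ly|^2)\leq C\|p\|_w\,\nu_w(ay)^2,\qquad p\in\mathcal C,\quad0\leq l\leq d.
\end{equation}
For $l\geq1$ this holds by the definition of $\nu_w$, because $e_ly=(a^{l-1}b^{d-l})(ay)$.

Let $l=0$ and $\|p\|_w=1$. Since $w\notin B_{h(w)}$, for every unimodular $\zeta$ there is $q\in K$ with $\re(\zeta q(w))>\osc_{w,h(w)}(q)$. By separation, the convex set
$$\{q(w):q\in\mathcal C,\ \osc_{w,h(w)}(q)\leq1\}$$
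contains the closed unit disc. Let $\omega=e^{2\pi i/3}$. Choose $q_0,\dots,q_3\in\mathcal C$ with $\|q_j\|_w\leq2$ such that $q_0(w)=-p(w)$ and $q_j(w)=\omega^j$ for $j=1,2,3$. Put $p_1=p+q_0+q_1$, $p_2=q_2$ and $p_3=q_3$. Then
$$p_j\in\mathcal C,\qquad p_j(w)=\omega^j,\qquad\|p_j\|_w\leq5,\qquad p_1-p\in\mathcal C.$$
The linear relation between any three vectors of the plane gives
\begin{equation}\label{eq:three}
H_1p_1+H_2p_2+H_3p_3\equiv0,
\end{equation}
where $H_1=\im(\bar p_2p_3)$, $H_2=\im(\bar p_3p_1)$ and $H_3=\im(\bar p_1p_2)$. Each $H_j$ is a Hermitian form in $e_0,\dots,e_d$. Its coefficients are bounded by $25$, and the coefficient of $|e_0|^2$ equals $\sqrt3/2$. So for a large constant $C$ the form
$$H_j-\tfrac12|e_0|^2+C\sum_{l=1}^d|e_l|^2$$
has a positive semidefinite matrix. It is thus a sum of squared moduli of elements of $\F_d$. Multiply it by $p_j|y|^2$, apply $L$ and sum over $j$. By \eqref{eq:three},
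$$L(p|e_0y|^2)\leq\sum_{j=1}^3L(p_j|e_0y|^2)\leq2C\sum_{j=1}^3\sum_{l=1}^dL(p_j|e_ly|^2).$$
Hence the case $l=0$ of \eqref{eq:el} follows from the cases $l\geq1$.

\textbf{Step 4: extremal polynomials.} For $w\in\Sph$ let
$$\Phi(w)=\max\{|x(w)|:x\in\F_n,\ \nu_w(x)\leq1\}>0,$$
and let $x_w$ attain the maximum. Both $\Phi$ and $|x_w|$ are functions on $\PP$. Put $c_1=1/(8C_1)$, and let $u\in\Sph$ satisfy $\dist(u,w)\leq c_1h(w)$. Then
$$|a(u)/b(u)|=\frac{\tan\dist(u,w)}{h(w)}\leq\frac1{4C_1}.$$
Let $M=\max\{|x(u)|:\nu_w(x)\leq1\}>0$. Each $x$ with $\nu_w(x)\leq1$ can be written as $x=\beta x_w+ay$, where $\beta=x(w)/x_w(w)$ and $y\in\F_{n-1}$. Here $|\beta|\leq1$ and $\nu_w(ay)\leq2$, so $\nu_w(by)\leq2C_1$ by \eqref{eq:div}. Therefore
$$|x(u)|\leq|x_w(u)|+|a(u)/b(u)|\,|(by)(u)|\leq|x_w(u)|+M/2.$$
It follows that $|x_w(u)|\leq M\leq2|x_w(u)|$. By \eqref{eq:slow}, $M$ is comparable with $\Phi(u)$. Thus $x_w(u)\neq0$ and
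\begin{equation}\label{eq:close}
\big|\log|x_w(u)|-\log\Phi(u)\big|\leq C\qquad\text{if }\dist(u,w)\leq c_1h(w).
\end{equation}

\textbf{Step 5: integration.} Let $\Delta$ be the Laplacian of $\PP$. For $x\in\F_n$, the function $\log|x|$ on $\PP$ equals $\log|x(1,\lambda)|-\frac n2\log(1+|\lambda|^2)$. So $\Delta\log|x|=-2n$ away from the zeros of $x$.

Take a maximal family of disjoint discs with centres $w_j$ and radii $c_1h(w_j)/8$. It is finite. Since $h$ is $1$-Lipschitz, the concentric discs of radii $c_1h(w_j)/2$ cover $\PP$, and the discs $D_j$ of radii $c_1h(w_j)$ have bounded overlap. Normalizing bump functions, we get a smooth partition of unity $(\psi_j)$ such that $\psi_j$ is supported in $D_j$ and $\sum_j|\Delta\psi_j|\leq Ch^{-2}$.

Put $\varphi_j=\log|x_{w_j}|$ on $D_j$. Green's formula and the equality $\sum_j\Delta\psi_j=0$ give
$$2\pi n=-\sum_j\int_\PP\psi_j\,\Delta\varphi_j=-\int_\PP\sum_j\varphi_j\,\Delta\psi_j=\int_\PP\sum_j(\log\Phi-\varphi_j)\,\Delta\psi_j.$$
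By \eqref{eq:close} and \eqref{eq:int}, the right-hand side is at most $C\int_\PP h^{-2}\leq C\varepsilon^{-1/2}$.
\end{proof}

\section{Matrix polynomials with diagonal coefficients}\label{diagonal}

Diagonal polynomials already show that Theorem \ref{thm:main} is sharp. If $P=\diag(p_1,\dots,p_N)$, then $W(P(\lambda))$ is the set of roots of convex combinations of the $p_j$. Moreover, every $Q\in W^k(P)$ has the form
\begin{equation}\label{eq:povm}
Q=\sum_{j=1}^Np_jG_j,\qquad G_j\geq0,\quad\sum_{j=1}^NG_j=I_k.
\end{equation}
In the next theorem the size of the coefficients grows with $k$.

\begin{theorem}
Let $d\geq2$ and $k\geq1$. There are diagonal matrix polynomials $P$ and $\tilde P$, of degree at most $d$ and norm at most $2^d+1$, such that
\begin{enumerate}[label=\alph*)]
\item $W(P(\lambda))=\CC$ and $\delta_k(P)\geq\frac1{5k^2}$;
\item $\kappa(\tilde P)\geq\frac1{20k^2}$, but $W^k(\tilde P)$ contains no singular polynomial.
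\end{enumerate}
\end{theorem}

\begin{proof}
Choose $N\geq3$ so large that $\eta:=1/\cos(\pi/N)-1\leq1/(20k^2)$. Put $\theta_j=2\pi j/N$ and
$$q_j(\lambda)=1+\lambda^2-(1+\eta)\big((1-\lambda^2)\cos\theta_j+2\lambda\sin\theta_j\big).$$
Let $P=(\lambda-i)^{d-2}\diag(q_1,\dots,q_N)$. Then $\|P\|\leq3\cdot2^{(d-2)/2}\leq2^d$.

The polygon with vertices $(1+\eta)e^{i\theta_j}$ contains the unit disc. So the convex hull of the $q_j$ contains $(1+\beta)\lambda^2-2\gamma\lambda+(1-\beta)$ for all real $\beta,\gamma$ with $\beta^2+\gamma^2\leq1$. For each $\mu\in\CC$, one of these polynomials is a multiple of $(\lambda-\mu)(\lambda-\bar\mu)$. Hence $W(P(\lambda))=\CC$.

Let $Q$ be as in \eqref{eq:povm}. Divide the circle into $2k$ disjoint arcs of length $\pi/k$. For one of them, the sum of the $G_j$ with $\theta_j$ in this arc has trace at most $1/2$. The remaining $G_j$ then add up to at least $\frac12I_k$. Let $\theta$ be the midpoint of this arc, and let $z=(\cos\frac\theta2,\sin\frac\theta2)$. Up to a unimodular factor, $\hat Q(z)$ equals
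$$\sum_j\big(1-(1+\eta)\cos(\theta-\theta_j)\big)G_j\geq\Big(\frac{1-\cos\frac\pi{2k}}2-\eta\Big)I_k\geq\Big(\frac1{4k^2}-\eta\Big)I_k\geq\frac1{5k^2}I_k.$$
If $S$ is singular, then $\hat S(z)$ is not invertible, so $\|Q-S\|\geq1/(5k^2)$. This proves a).

Take $E$ as in the proof of Theorem \ref{thm:main}, with $\|E\|=1$ and $\kappa(E)\geq1/2$. Put $\tilde P=P\otimes I+\frac1{10k^2}I\otimes E$. Then $\kappa(\tilde P)\geq1/(20k^2)$. Each element of $W^k(\tilde P)$ is within $1/(10k^2)$ of $W^k(P)$, so b) follows from a).
\end{proof}

Finally, when $\kappa(P)=0$, the singular polynomials may be approached without being reached.

\begin{example}
Let $\omega=e^{2\pi i/3}$ and
$$P(\lambda)=\diag\big(1,\ \lambda-1,\ i\lambda-1,\ -\lambda^2-1,\ i+2\lambda,\ i+2\omega\lambda,\ i+2\omega^2\lambda\big).$$
Then $W(P(\lambda))=\CC$, but none of the sets $W^k(P)$ contains a singular polynomial. The same holds for $\lambda^{d-2}P(\lambda)$, for every $d\geq2$.
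\end{example}

\begin{proof}
A nonzero scalar factor does not affect singularity, so it suffices to consider $P$. Denote its diagonal entries by $p_1,\dots,p_7$, and write $\lambda=s+it$.

If $|\lambda|\geq1$, then $p_5,p_6,p_7$ are the vertices of an equilateral triangle with centre $i$ and inradius $|\lambda|$. This triangle contains $0$. If $|\lambda|<1$, then $p_2,p_3,p_4$ have negative real parts. Their imaginary parts are $t$, $s$ and $-2st$, so $\im p_j\leq0$ for one of them. Then $0$ is a convex combination of this $p_j$, of $p_1=1$ and of $i=(p_5+p_6+p_7)/3$. Hence $W(P(\lambda))=\CC$.

Suppose that a polynomial $Q$ as in \eqref{eq:povm} is singular, and let $y(\lambda)$ be a nonzero polynomial null vector. The real polynomials $g_j(s,t)=y(\lambda)^*G_jy(\lambda)$ are nonnegative on $\RR^2$, they are not all zero, and $\sum_jg_jp_j=0$. Taking imaginary parts, we get
\begin{equation}\label{eq:parity}
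tg_2+sg_3-2stg_4+g=0,\qquad\text{where }g=\sum_{j=5}^7g_j\im p_j.
\end{equation}
Order the monomials in $s,t$ lexicographically. The lowest term of a nonzero nonnegative polynomial has even exponents and a positive coefficient. For $j\geq5$ the constant term of $\im p_j$ is $1$. So either $g_5=g_6=g_7=0$, or $g$ is nonzero and its lowest term has even exponents.

Consequently, the lowest terms of the nonzero summands among the four in \eqref{eq:parity} have exponents in distinct classes modulo $2$. The lowest of them cannot cancel, so all four summands vanish. Thus $g_2=\dots=g_7=0$, and then $g_1=0$ as well, which is a contradiction.
\end{proof}

\end{document}
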